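# On the instability of division-free algorithms for the characteristic polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider division-free straight-line programs over $\mathbb C$ that compute the characteristic polynomial of an $n\times n$ matrix. For every homogeneous such program, whatever its length, we prove that the expected logarithm of the factor by which rounding errors can be amplified in the constant coefficient is $\Omega(n)$ on complex Gaussian matrices. This order is attained. For arbitrary division-free programs we prove the bound $\Omega(n/\ln^2 n)$, provided that errors are charged to the operands and that the program is run on Gaussian matrices at two scales.

**AMS subject classifications:** 65G50, 65F40, 68Q17, 60B20

**Key words:** characteristic polynomial, determinant, numerical stability, lower bounds, random matrices

## 1 Introduction

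The oldest practical way to compute a characteristic polynomial, Leverrier's method, has a poor numerical reputation. Wilkinson [18, §7.19] reports that "it is common for severe cancellation to take place", and the experiments of Rehman and Ipsen [16] agree. Many other methods that never divide by the data have been designed since, among them those of Faddeev, Csanky, Preparata–Sarwate and Berkowitz (see [12]). One may ask whether a better design could avoid the cancellation.

Bürgisser, Cucker and Rocha Cardozo [3] studied why eigenvalues should not be computed from the characteristic polynomial $\chi_A$. For a complex Gaussian matrix $A$ they proved that the expected logarithm of the normwise condition number of each zero of $\chi_A$ is $\Omega(n)$, and that the average over the zeros is $\Omega(n\ln n)$. Their simulations indicate, however, that the componentwise condition numbers are small. They therefore suggested [3, §4.1] that the instability comes from the algorithms, which would not deliver the coefficients with small relative errors. They found no bound on these errors in the literature.

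We prove this explanation correct for division-free algorithms. The bound $\Omega(n)$ of [3] concerns a hypothetical perturbation of $\chi_A$. We show that it holds for the perturbations generated by rounding in *every* homogeneous division-free algorithm.

By a *program* we mean a straight-line program $\Gamma$ that computes $\chi_A$ from the entries of $A\in\mathbb C^{n\times n}$ and complex constants, using $+,-,\times$. Division by a constant is thus allowed, while branching and conjugation are not. We only look at the constant coefficient, which we identify with $\det A$.

Give degree $0$ to constants and degree $1$ to entries of $A$, and add degrees at multiplications. The program is *homogeneous* if it only adds or subtracts quantities of equal degree. All the methods named above, in their usual form, are homogeneous.

We use the standard model of rounding [9]: the result of each operation $v$ is multiplied by $1+\delta_v$, where $\delta_v\in\mathbb C$ and $|\delta_v|\le u$. If $\Gamma(A,\delta)$ denotes the computed determinant, the *amplification factor* is
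$$
\Lambda_\Gamma(A):=\lim_{u\to0}\ \sup_{\|\delta\|_\infty\le u}\frac{|\Gamma(A,\delta)-\det A|}{u\,|\det A|}.
$$
By Cauchy's estimate, for every $u>0$ some admissible $\delta$ produces a relative error of at least $u\Lambda_\Gamma(A)$. Since $\det A$ is the product of the eigenvalues, this error passes to the zeros of the computed monic polynomial. Even with exact root-finding, a guarantee that all eigenvalues have relative error at most $1/n$ requires $u\le(e-1)/\Lambda_\Gamma(A)$.

We call $A$ *standard Gaussian* if its entries are independent with density $\pi^{-1}e^{-|z|^2}$. The variance is immaterial in our main result, which is the following.

**Theorem 1.** *There are $c>0$ and $n_0$ such that, for $n\ge n_0$, every homogeneous program $\Gamma$ satisfies*
$$
\mathbb E\ln\Lambda_\Gamma(A)\ \ge\ c\,n ,
$$
*where $A\in\mathbb C^{n\times n}$ is standard Gaussian.*

The length of $\Gamma$ and the size of its constants are unrestricted. The order of the bound cannot be improved. In particular, the bound $\Omega(n\ln n)$ of [3] has no counterpart for $\Lambda_\Gamma$.

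**Proposition 1.** *Leverrier's method satisfies $\mathbb E\ln\Lambda_\Gamma(A)=O(n)$. Expansion by minors, row after row, satisfies $\mathbb E\ln\Lambda_\Gamma(A)\le\frac{\ln2}{2}n+O(\ln n)$.*

Homogeneity can be dropped at a price. Define $\Lambda^*_\Gamma$ as $\Lambda_\Gamma$, but with a separate factor $1+\delta$ on each *operand* of each operation. For additions this is the model without guard digit [9, §2.4].

**Theorem 2.** *There are $c>0$ and $n_0$ such that, for $n\ge n_0$, every program $\Gamma$ and every $\sigma>0$,*
$$
\mathbb E\ln\Lambda^*_\Gamma(\sigma A)+\mathbb E\ln\Lambda^*_\Gamma(2\sigma A)\ \ge\ \frac{c\,n}{\ln^2n},
$$
*where $A\in\mathbb C^{n\times n}$ is standard Gaussian.*

With divisions the expected loss for the determinant is only $O(\ln n)$ (see Section 4). These bounds are therefore not a matter of conditioning.

The closest earlier work we know is of two kinds. For particular methods, Rehman and Ipsen [16] give running error bounds for La Budde's algorithm. Johansson [12] observes a linear loss of digits, in ball arithmetic, for three division-free methods.

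For classes of algorithms, Miller [15] studied the cost of stability requirements. Demmel, Dumitriu, Holtz and Koev [6] study which polynomials can be evaluated with small relative error on all inputs. Dai and Lim [5] relate the stability of bilinear algorithms to the tensor nuclear norm. We know of no previous average-case lower bound valid for all homogeneous algorithms for the determinant.

Both proofs find a single error term that is a product of two polynomials and whose modulus imitates $|\det A|$, and then show that no such product exists. For Theorem 1 the obstruction is curvature: a hypersurface of degree at most $n/3$ cannot bend enough to follow the singular matrices. For Theorem 2 it is that winding numbers are integers. Section 2 prepares these tools, Section 3 contains the proofs, and Section 4 discusses the scope of the results.

## 2 Preliminaries

Throughout, $n$ is large, $m:=\lfloor0.99n\rfloor$, and $C$ denotes absolute constants. We write $x^\pm=\max(\pm x,0)$, and $\bar t$ for the mean of the coordinates of a vector $t$. The all-ones vector is $\mathbf 1$. We abbreviate plurisubharmonic as psh.

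### 2.1 The error terms of a program

Discard the nodes of $\Gamma$ from which no path leads to the determinant. Let $g_v$ be the polynomial computed at node $v$, and let $h_v$ be the derivative of the output with respect to the value at $v$. As is classical [13], $\partial\Gamma/\partial\delta_v(A,0)=g_vh_v$. Hence
$$
\Lambda_\Gamma=\sum_v|g_vh_v|\,/\,|\det| .\tag{1}
$$
In the corresponding formula for $\Lambda_\Gamma^*$, a product $v$ contributes $2|g_vh_v|$, and a sum $v=v_1\pm v_2$ contributes $|g_{v_1}h_v|+|g_{v_2}h_v|$. Both amplification factors are at least $1$.

The next lemma is a variant of the degree splitting of Hyafil [11] and of Valiant, Skyum, Berkowitz and Rackoff [17].

**Lemma 1.** *Let $\Gamma$ be homogeneous, and let $f_1,\dots,f_s$ be those nonzero terms $g_vh_v$ that have a factor of degree in $[n/8,n/3]$. They are homogeneous of degree $n$, and $\sum_j|f_j|\ge|\det|$.*

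*Proof.* The polynomial $h_v$ is homogeneous of degree $n-\deg v$. Let $\varphi(d)$ be $0$ for $d<n/4$, $1$ for $n/4\le d\le3n/4$, and $2$ for $d>3n/4$. For a multiplication $v$ whose operands have degrees $d_1,d_2$, put $d_3=n-d_1-d_2$ and
$$
c_v:=\varphi(d_1+d_2)-\varphi(d_1)-\varphi(d_2)=2-\varphi(d_1)-\varphi(d_2)-\varphi(d_3)\in\{-1,0,1\}.
$$
Take $1+\delta_v=x^{c_v}$ at multiplications and $\delta_v=0$ elsewhere. By induction, the value of a node of degree $d$ is multiplied by $x^{\varphi(d)}$. Differentiating at $x=1$ gives $2\det=\sum c_vg_vh_v$.

The term $g_vh_v$ has factors of degrees $d_1,d_2,d_3$. Suppose none of these lies in $[n/8,n/3]$. Then either two lie in $(n/3,2n/3)$ and the third is below $n/8$, or two are below $n/8$ and the third exceeds $3n/4$. In both cases $c_v=0$. $\square$

### 2.2 Unitary averages and Gaussian matrices

For $B\in GL_n$ let $t(B)$ be the vector of logarithms of its singular values. For a psh function $\psi\not\equiv-\infty$ on $GL_n$ put
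$$
M_\psi(t):=\mathbb E\,\psi\big(U\operatorname{diag}(e^{t_1},\dots,e^{t_n})V\big),
$$
where $U,V$ are independent Haar unitary matrices. Averages of psh functions over tori are convex in the logarithms of the radii. Hence $M_\psi$ is finite, convex and symmetric, and so monotone for majorization [14]. If $\psi$ is psh on all of $\mathbb C^{n\times n}$, then $M_\psi$ is also nondecreasing in each variable, and so monotone for weak majorization.

For a polynomial $p\ne0$ we write $M_p$ for $M_{\ln|p|}$. Its partial derivatives are nonnegative, with sum at most $\deg p$. We set $\mathcal C:=[-\frac14,\frac14]^n$.

**Lemma 2.** *Let $\psi\ge0$ be psh on $GL_n$ and let $A$ be standard Gaussian. If $\max t_i-\min t_i\le\frac12$ and $\sum t_i=\mathbb E\ln|\det A|$, then $M_\psi(t)\le\mathbb E\psi(A)$.*

*Proof.* By the QR decomposition, $A$ has the law of $URV$, where $R$ is upper triangular with independent entries. The off-diagonal entries are Gaussian. The logarithms of the diagonal entries have expectations $\tau_j=\frac12(H_{j-1}-\gamma)$, $1\le j\le n$, where $H_j$ is the harmonic number and $\gamma$ is Euler's constant.

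Multiplying the off-diagonal part by a phase preserves the law of $R$. The submean inequality and Jensen's inequality therefore give $\mathbb E\psi(A)\ge M_\psi(\tau)$. Now $\sum_{j\le k}\tau_j=\frac k2(H_k-1-\gamma)$, so
$$
\sum_{j\le k}(\tau_j-\bar\tau)=-\frac k2(H_n-H_k)\le-\frac{k(n-k)}{2n}.
$$
Any $k$ of the numbers $t_i-\bar t$ have sum at least $-k(n-k)/(2n)$. Thus $\tau$ majorizes $t$. $\square$

The proof also shows that
$$
\mathbb E\ln|\det A|=\tfrac n2(H_n-1-\gamma)=\tfrac12\ln n!-O(\ln n).\tag{2}
$$

Let $\xi$ be a random variable such that $e^\xi$ has density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$. Then $\mathbb E\xi=-\frac12$. We use the following standard facts (see [1] for the first two; the third follows from the QR decomposition). For $t=t(A/\sqrt n)$, in probability,
$$
\text{the empirical law of }t\to\text{the law of }\xi,\qquad\max t_i\to\ln2,\qquad\bar t\to-\tfrac12 .\tag{3}
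$$
We also use that $\mathbb E\|A\|^4=O(n^2)$ for the operator norm.

**Lemma 3.** *For an infinite sequence of values of $n$, let $\ell=\ln(1+\sum_j|f_j|/|\det|)$, with $f_j$ homogeneous of degree $n$, and suppose that $\mathbb E\ell(A)=o(n)$. Let $Z\in\mathbb C^{m\times m}$ be standard Gaussian. There are sets $\mathcal T\subset\{t\in\mathbb R^m:-1\le\bar t\le0\}$ such that $\mathbb P(t(Z/\sqrt m)\in\mathcal T)\to1$ and*
$$
\sup\big\{M_\ell((t,0)+\delta):\ t\in\mathcal T,\ \delta\in\mathbb R^n,\ \|\delta\|_\infty\le\tfrac1{400}\big\}=o(n).
$$

*Proof.* Let $\mathcal T$ be the set on which the three statements in (3) hold within a tolerance tending slowly to $0$. By Markov's inequality we can also choose $t^*\in\mathbb R^n$ satisfying (3) and $M_\ell(t^*)=o(n)$.

Take any sequence of admissible pairs $(t,\delta)$. Adding a multiple of $\mathbf 1$ does not change $M_\ell$. We may thus replace $(t,0)+\delta$ by its translate $y$ with $\bar y=\bar t^*$. Then $y=(t,0)-b$, where $-o(1)\le b_i\le0.01+o(1)$.

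By (3) the empirical laws of $y$ and of $t^*$ are uniformly integrable. Along a subsequence, those of $y$ converge to the law of a variable $\eta=\xi'-\beta$. Here $\xi'$ has law $0.99\,\mathrm{law}(\xi)+0.01\,\delta_0$, while $0\le\beta\le0.01$ and $\mathbb E\eta=\mathbb E\xi$.

We claim that $\eta\le\xi$ in the convex order. For $s\ge0$ it is clear that $\mathbb E(\eta-s)^+\le\mathbb E(\xi-s)^+$. For $-0.01\le s\le0$,
$$
\mathbb E(\eta-s)^+\le0.99\,\mathbb E(\xi-s)^++(0.01)^2\le\mathbb E(\xi-s)^+,
$$
because $\mathbb E\xi^+\ge\ln\frac54\cdot\mathbb P(\frac54\le e^\xi\le\frac74)>0.03$. The density of $e^\xi$ is decreasing, so $\mathbb P(\xi\le x+0.01)\le e^{0.01}\mathbb P(\xi\le x)$. Hence for $s<-0.01$,
$$
\mathbb E(s-\eta)^+\le0.99\,\mathbb E(s+0.01-\xi)^+\le0.99\,e^{0.01}\,\mathbb E(s-\xi)^+\le\mathbb E(s-\xi)^+ .
$$
As the means agree, the claim follows.

Consequently the mean of the $k$ largest entries of $y$ exceeds that of $t^*$ by at most some $\varepsilon_n\to0$, uniformly in $k$. Indeed, along subsequences on which $k/n$ has a positive limit, this follows from the convex order. If $k/n\to0$, the first mean is at most $\ln2+o(1)$ and the second tends to $\ln2$.

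So $t^*+\varepsilon_n\mathbf 1$ weakly majorizes $y$. The function $\ell+\ln|\det|$ is psh on $\mathbb C^{n\times n}$, and we obtain $M_\ell(y)\le M_\ell(t^*)+n\varepsilon_n=o(n)$. Every subsequence has a further subsequence on which this holds, which proves the lemma. $\square$

### 2.3 Selecting one error term

The number of terms in (1) is arbitrary, and each of them may matter only on a tiny set. We show that a term that matters at one point also matters on a large set attached to that point.

Let $\Omega:=\{\zeta\in\mathbb C:-1<\Re\zeta<3,\ |\Im\zeta|<0.01\}$.

**Lemma 4.** *Let $b\ge1$, and let $\mu$ be a probability measure on $[0,2]$ with $\int|\ln|\zeta-\zeta'||\,d\mu(\zeta)\le b$ for all $\zeta'\in\Omega$. Every subharmonic function $w$ on $\Omega$ satisfies*
$$
\int|w|\,d\mu\le Cb\Big(\int_\Omega w^++\inf_{[0,2]}w^-\Big).
$$

*Proof.* By scaling, assume that the bracket is at most $1$. Such functions are locally uniformly bounded above, and no sequence of them tends to $-\infty$ locally uniformly. They are therefore bounded in $L^1_{\rm loc}(\Omega)$ [10, Thm. 4.1.9]. By the Riesz decomposition, near $[0,2]$ each is the logarithmic potential of a measure of bounded mass plus a bounded harmonic function. Now integrate against $\mu$. $\square$

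Let $f_1,\dots,f_s$ be nonzero polynomials, not necessarily homogeneous, and let $\ell=\ln(1+\sum|f_j|/|\det|)$. Assume that
$$
M_\ell\le L\ \text{ on }\mathcal C,\qquad L\ge1 .
$$
Let $U_0$ be Haar in $U(n)$. Given $U_0$, draw an index $J$ with probabilities $\pi_j(U_0)$, which we assume to satisfy $\pi_j(U_0)\le|f_j(U_0)|$. Put
$$
f:=f_J/\pi_J(U_0),\qquad w:=\ln|f/\det| .
$$
The random function $w$ is psh on $GL_n$, and $w(U_0)\ge0$. By Jensen's inequality, $\mathbb E(w^+(B)\mid U_0)\le\ell(B)$ for each $B$.

Let $W$ be Haar in $U(n)$ and independent of $(U_0,J)$. Then $U_0W$ and $W^*$ are independent Haar matrices. So, for any random $B\in GL_n$ independent of $(U_0,J,W)$,
$$
\mathbb E\,w^+(U_0WBW^*)\le\mathbb E\,M_\ell(t(B)).\tag{4}
$$
Finally, let $U\in U(n)$ and $X\in U(m)$ be Haar, and let $\Xi$ be uniform in the Frobenius ball of radius $1/n$ in $\mathbb C^{n\times n}$. These are independent of each other and of $(U_0,J,W)$.

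**Proposition 2.** *(a) We have $\mathbb E\,w^-(U(I+\Xi))\le CL\ln n$.*

*(b) There is a deterministic diagonal unitary matrix $\Delta$ of order $n-m$ such that the random affine map*
$$
\iota(Z):=U_0W\operatorname{diag}(Z,\Delta)(I+\Xi)W^*,\qquad Z\in\mathbb C^{m\times m},
$$
*satisfies $\mathbb E\,w^-(\iota(X))\le CL$.*

*Proof. Step 1: curves.* Let $\theta:\Omega\to\mathbb C^n$ be holomorphic and real on the real axis. Assume that $\theta(0)=0$, that $\|\Im\theta\|_\infty\le\frac15$ on $\Omega$, and that $\|\theta'\|_\infty\le7$ on $[0,2]$. We view $\theta$ as a diagonal matrix.

Let $\zeta_1,\dots,\zeta_R\in[1,1.01]$. Let $\mu$ be the average of the uniform laws on the intervals $[\zeta_l,\zeta_l+n^{-4}]$, and let $b$ be as in Lemma 4. We show that
$$
\frac1R\sum_l\mathbb E\,w^-\big(U_0We^{i\theta(\zeta_l)}(I+\Xi)W^*\big)\le CbL.\tag{5}
$$
Let $\Xi'$ be uniform in the ball of radius $n^{-1}+n^{-3}$, and put $B(\zeta)=U_0We^{i\theta(\zeta)}(I+\Xi')W^*$. By (4), $\mathbb Ew^+(B(\zeta))\le L$ on $\Omega$. The submean inequality gives $\mathbb Ew(B(0))\ge0$, so also $\mathbb Ew^-(B(0))\le L$. Lemma 4 yields $\int\mathbb Ew^-(B(\zeta))\,d\mu\le CbL$.

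For $\zeta$ in the $l$th interval, the unitary matrix $Y=e^{i(\theta(\zeta_l)-\theta(\zeta))}$ satisfies $\|Y-I\|_F\le n^{-3}$. Hence $Y(I+\Xi)-I$ is uniform in a ball contained in that of $\Xi'$. The ratio of the volumes is $(1+n^{-2})^{2n^2}\le e^2$. The $l$th term of (5) is thus at most $e^2\,\mathbb Ew^-(B(\zeta))$, and (5) follows.

*Step 2: proof of (a).* We may realize $U$ as $U_0We^{i\Theta}W^*$, where $\Theta$ is an independent random diagonal matrix with entries in $(-\pi,\pi]$. Condition on $\Theta$, and apply (5) with $\theta(\zeta)=\zeta\Theta$, $R=1$, $\zeta_1=1$ and $b=O(\ln n)$. This proves (a), since the law of $\Xi$ is invariant under unitary conjugation.

*Step 3: interpolation.* To remove the logarithm we use a curve that visits the target $R\asymp\ln n$ times. Call $X$ *regular* if its eigenangles $0<x_1\le\dots\le x_m\le2\pi$ satisfy $|x_j-2\pi j/m|\le n^{-1/2}$ for all $j$. We have $\mathbb E|\operatorname{tr}X^k|^2=\min(k,m)$ [7]. The Erdős–Turán inequality with $m^{2/3}$ frequencies then gives $\mathbb E\max_j|x_j-2\pi j/m|=O(m^{-2/3})$. So $X$ is regular with probability $1-o(1)$.

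Put $R=\lfloor c_0\ln n\rfloor$, $\zeta_l=1+l/(100R)$, and $y=(2\pi r/n)_{r\le n}$. As $1\le\zeta_l\le n/m$, the map $j\mapsto r(j,l):=\lfloor jn/(m\zeta_l)\rfloor$ injects $\{1,\dots,m\}$ into $\{1,\dots,n\}$.

Fix regular eigenangles. Let $e_l\in\mathbb R^n$ have the entry $x_j-\zeta_ly_{r(j,l)}$ in position $r(j,l)$, for each $j$, and zeros elsewhere. Then $\|e_l\|_\infty\le2n^{-1/2}$. Define
$$
\theta(\zeta)=\zeta y+\sum_{l=1}^Rq_l(\zeta)e_l,
$$
where $q_l$ is the Lagrange basis polynomial at $\zeta_l$ for the nodes $0,\zeta_1,\dots,\zeta_R$. For $|\zeta|\le5$,
$$
|q_l(\zeta)|\le\frac{5\,(700R)^{R-1}}{(l-1)!\,(R-l)!}\le C^R .
$$
For a small absolute $c_0$ the sum is therefore $o(1)$ on this disc, and $\theta$ is admissible in Step 1. Moreover $b=O(1)$. Indeed, the interval nearest to $\zeta'$ contributes $O(\ln n/R)$, and the others contribute a bounded Riemann sum.

Up to order, the entries of $e^{i\theta(\zeta_l)}$ are the eigenvalues of $X$ and the entries of a diagonal unitary matrix $\Delta_l$ that does not depend on $X$. Absorb the conjugation into $W$ and $\Xi$, and average (5) over the regular eigenangles. For some $l$, the choice $\Delta=\Delta_l$ gives
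$$
\mathbb E\big(w^-(\iota(X));\ X\text{ regular}\big)\le CL.\tag{6}
$$

*Step 4: proof of (b).* The number $I_0=\mathbb Ew^-(\iota(X))$ is finite, since $w\ge\min_j\ln|f_j/\det|$. Let $X'$ be an independent copy of $X$, and write $X^{-1}X'=e^{iH}$ with $H$ Hermitian and $\|H\|\le\pi$. Then $H$ is independent of $X$, so $Xe^{i\zeta H}$ is Haar for every real $\zeta$.

Apply Lemma 4 to $\zeta\mapsto w(\iota(Xe^{i\zeta H}))$, with $\mu$ uniform on $[0,1]$. Bound the infimum by the value at $0$ if $X$ is regular, and by the value at $1$ otherwise. By (4), (6) and the independence of $X$ and $X'$,
$$
I_0\le C\big(L+\mathbb P(X\text{ is not regular})\,I_0\big).
$$
The last term can be absorbed into the left-hand side. $\square$

### 2.4 Hypersurfaces of low degree

Let $Z\in\mathbb C^{m\times m}$ be standard Gaussian, with singular values $\sigma_i=e^{t_i}$. For a nonzero polynomial $p$ on $\mathbb C^{m\times m}$ define
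$$
\begin{aligned}
\kappa(p)&=\mathbb E\sum_i\partial_iM_p(t),\qquad Q(p)=\mathbb E\sum_i(\sigma_i^2-m)\,\partial_iM_p(t),\\
Q_0(p)&=\mathbb E\Big((\|Z\|_F^2-m^2)\sum_i\partial_iM_p(t)\Big).
\end{aligned}\tag{7}
$$
These quantities are additive over products, and $\kappa(p)\le\deg p$. The determinant has $\kappa=m$ and $Q=Q_0=0$. The next inequality, proved by a Bochner-type computation, shows that polynomials of low degree cannot behave like a fractional power of it.

**Proposition 3.** *The numbers $\kappa(p),Q(p),Q_0(p)$ are nonnegative. If $\deg p\le k$, then*
$$
(m-1)\,\kappa(p)\le2k^2+2Q(p)+Q_0(p)+k\sqrt{Q_0(p)} .
$$

*Proof. Step 1: integrals over the hypersurface.* Put $N=m^2$. The letters $c,d,e,f,x$ will index the $N$ entries of a matrix $z$, and we write $c=ia$ for row $i$ and column $a$.

Let $\psi=\ln|p|^2$. For a polynomial holomorphic vector field $\xi$, Gaussian integration by parts gives, in the sense of distributions,
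$$
\mathbb E\,\bar\xi\xi\psi=\mathbb E\Big(\big(\textstyle\sum_c\bar\xi_cz_c-\overline{\operatorname{div}\xi}\,\big)\,\xi\psi\Big).\tag{8}
$$
Sum (8) over the fields $\partial_c$, or over the fields $\sum_az_{ja}\partial_{ia}$, or take the single field $\sum_cz_c\partial_c$. The left-hand sides are nonnegative. The right-hand sides are the expected derivatives of $\ln|p|$ in the directions $Z$, $(ZZ^*-mI)Z$ and $(\|Z\|_F^2-N)Z$, respectively. By unitary invariance they equal $\kappa$, $Q$ and $Q_0$.

A second integration by parts expresses these three numbers as Gaussian integrals of $\ln|p|$ against fixed polynomials. They are therefore continuous on the nonzero polynomials of degree at most $k$, and we may assume that $p$ is generic of degree $k\ge1$. Then $\mathcal Z=\{p=0\}$ is smooth and $|\partial p|$ is bounded below on it, so all the integrands below have polynomial growth.

On $\mathcal Z$ put
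$$
d\mu=\pi^{1-N}e^{-|z|^2}d\mathrm{vol},\qquad\nu_c=\partial_cp/|\partial p|,\qquad s=\sum_c\nu_cz_c .
$$
The Poincaré–Lelong formula reads $\partial_c\bar\partial_d\psi=\pi\nu_c\bar\nu_d\,\mathrm{vol}_{\mathcal Z}$. Hence
$$
\kappa=\int d\mu,\qquad Q=\int\|z\nu^T\|_F^2\,d\mu,\qquad Q_0=\int|s|^2d\mu .
$$

*Step 2: curvature.* Let $P_{dc}=\delta_{dc}-\bar\nu_d\nu_c$ be the projection onto the tangent space. Put
$$
D_c=\sum_dP_{dc}\partial_d,\qquad S_{de}=\frac1{|\partial p|}\sum_{c,f}P_{cd}P_{fe}\,\partial_c\partial_fp .
$$
The trace along $\mathcal Z$ of the Levi form of $\ln|\partial p|^2$ is $|S|^2=\sum|S_{de}|^2$.

For a Gaussian vector $\lambda$ we have $\ln|\partial p|^2=\mathbb E_\lambda\ln|\lambda\cdot\partial p|^2+\text{const}$. The Poincaré–Lelong formula on $\mathcal Z$ then gives $|S|^2\mathrm{vol}_{\mathcal Z}=\pi\,\mathbb E_\lambda\mathrm{vol}_{V_\lambda}$, where $V_\lambda=\{p=\lambda\cdot\partial p=0\}$. By Bézout's theorem, $\deg V_\lambda\le k(k-1)$.

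In any ball, a variety of pure dimension has at most its degree times the volume of a linear space of that dimension through the centre [4]. Thus $\int_{V_\lambda}e^{-|z|^2}\le\pi^{N-2}k^2$, and
$$
\int|S|^2d\mu\le k^2.\tag{9}
$$

*Step 3: first integration by parts.* Let $y_c=z_c-s\bar\nu_c$. Complex submanifolds are minimal, so the integral over $\mathcal Z$ of $D_c(\phi e^{-|z|^2})$ vanishes. That is,
$$
\int\bar y_c\,\phi\,d\mu=\int D_c\phi\,d\mu,\qquad\int y_c\,\phi\,d\mu=\int\bar D_c\phi\,d\mu.\tag{10}
$$
Direct differentiation, using $\sum_f\bar\nu_fS_{xf}=0$, gives
$$
D_dz_c=P_{cd},\qquad D_d(\nu_e\bar\nu_c)=S_{de}\bar\nu_c,
$$
$$
\bar D_x(S_{de}\bar\nu_c)=S_{de}\bar S_{xc}-\nu_d\bar\nu_c\sum_f\bar S_{xf}S_{ef}-\nu_e\bar\nu_c\sum_f\bar S_{xf}S_{df}.\tag{11}
$$
The matrices $R_{ab}=\sum_i\nu_{ia}\bar\nu_{ib}$ and $R'_{ji}=\sum_b\nu_{jb}\bar\nu_{ib}$ are positive semidefinite with trace $1$. Let $H_{ja,j'b}=\delta_{jj'}R_{ab}$. Then $0\le H\le I$, $\operatorname{tr}H=m$, and $\sum z_cH_{cd}\bar z_d=\|z\nu^T\|_F^2$. Put
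$$
T_{ja}:=\sum_dD_dH_{ja,d}=\sum_{i,b}S_{jb,ia}\bar\nu_{ib}.
$$
Apply the first identity of (10), write $z_c=y_c+s\bar\nu_c$, and apply the second. This gives
$$
\int\sum_{c,d}z_cH_{cd}\bar y_d\,d\mu=\int\Big(\sum_{c,d}P_{cd}H_{cd}+s\sum_c\bar\nu_cT_c+\sum_c\bar D_cT_c\Big)d\mu.\tag{12}
$$
By Cauchy–Schwarz, the left-hand side has modulus at most $Q+\sqrt{QQ_0}\le2Q+Q_0$. On the right, $\sum P_{cd}H_{cd}\ge m-1$ and $|\sum\bar\nu_cT_c|\le|S|$.

*Step 4: the last term.* By (11),
$$
\sum_c\bar D_cT_c=\sum\bar S_{ja,ib}S_{jb,ia}-\sum\bar S_{ja,f}R'_{ji}S_{ia,f}-\sum\bar S_{ja,f}R_{ab}S_{jb,f}.
$$
Since $S_{de}=S_{ed}$, we have an orthogonal decomposition $S=S_++S_-$. Here $S_+$ is symmetric both in the two row indices and in the two column indices, and $S_-$ is antisymmetric in both. The first sum equals $|S_+|^2-|S_-|^2$.

The second sum is the quadratic form of $\frac12(R'\otimes I+I\otimes R')$ acting on the row indices. This operator preserves symmetric and antisymmetric tensors. Since $\operatorname{tr}R'=1$, its norm is at most $1$ on the former and at most $\frac12$ on the latter. The same holds for the third sum. Hence
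$$
\sum_c\bar D_cT_c\ge-|S_+|^2-2|S_-|^2\ge-2|S|^2 .
$$
Inserting this and (9) in (12) gives $2Q+Q_0\ge(m-1)\kappa-k\sqrt{Q_0}-2k^2$. $\square$

### 2.5 Winding numbers

When there is no bound on the degree, the following result replaces Proposition 3.

**Proposition 4.** *Let $p\neq0$ be a polynomial on $\mathbb C^{n\times n}$ such that $|M_p(t)-M_p(0)-\alpha\sum t_i|\le\varepsilon n$ on $\mathcal C$. Then $\operatorname{dist}(\alpha,\mathbb Z)\le C\varepsilon\ln n$.*

*Proof.* Let $q\in(n/4,n/2]$ be a power of $2$. Let $\tau\in\{\pm\frac18\}^{n-q}$ have at least $n/5$ entries of each sign.

A subgradient of a symmetric convex function is ordered like the coordinates of the point. Consider one at $(t,\tau)$, where $t\in(-\frac18,\frac18)^q$. By the hypothesis, its mean over either group of entries of $\tau$ is $\alpha+O(\varepsilon)$. Its first $q$ entries lie between these two means. Therefore
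$$
\Big|M_p(t,\tau)-M_p(t',\tau)-\alpha\sum(t_i-t_i')\Big|\le C\varepsilon\|t-t'\|_1\qquad\text{for }t,t'\in(-\tfrac18,\tfrac18)^q.\tag{13}
$$

Let $\omega=(U,V)$ be a pair of independent Haar matrices, and let $b=0.01$. For $k\le q$, let $F_k(\omega,s)$ be the mean over $|z|=e^s$ of
$$
\ln\big|p\big(U\operatorname{diag}(zI_k,I_{q-k},e^\tau)V\big)\big|,
$$
and put $N_k(\omega)=(F_k(\omega,b)-F_k(\omega,-b))/(2b)$. By Jensen's formula, $\partial_sF_k$ counts zeros in a disc. It is thus integer valued and nondecreasing in $s$. By (13), the expected increase of $\partial_sF_1$ over $[-b,b]$ is $O(\varepsilon)$. Hence
$$
\mathbb E\operatorname{dist}(N_1,\mathbb Z)\le C\varepsilon.\tag{14}
$$

Suppose that either $j\in\{k,2k\}$ and $j\le q$, or $(k,j)=(q,n)$. Let $\omega'=(UY,Y'V)$, where $Y,Y'$ are independent and Haar in the upper left subgroup $U(j)$. We claim that
$$
\mathbb E|N_k(\omega')-N_k(\omega)|\le C\varepsilon k.\tag{15}
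$$
Write $Y=e^{iH}$ and $Y'=e^{iH'}$, with $H,H'$ Hermitian, supported in the block, and of norm at most $\pi$. For $\zeta=x+iy\in\Omega$ and $|s|<2b$, put $\omega_\zeta=(Ue^{i\zeta H},e^{i\zeta H'}V)$ and $F(s,x,y)=F_k(\omega_\zeta,s)$. Given $H$ and $H'$,
$$
\mathbb EF=M_p(0,\tau)+\alpha\big(ks-y\operatorname{tr}(H+H')\big)+O(\varepsilon k).
$$
For $j\le q$ this follows from (13), since only $j$ logarithmic singular values move, each by less than $\frac18$. For $j=n$ it follows from the hypothesis.

Test this against a cutoff function. The positive measure $\nabla^2F$, the Laplacian of $F$, then has expected mass $O(\varepsilon k)$ on a box around $[-b,b]\times[0,2]\times\{0\}$. The function $F$ is psh in $(\ln z,\zeta)$ and independent of $\arg z$. Positivity of its Levi form bounds the measures $|F_{ss}|$, $|F_{sx}|$ and $|F_{sy}|$ by $\nabla^2F$.

So $\zeta\mapsto N_k(\omega_\zeta)$ has expected total variation $O(\varepsilon k)$ on a rectangle around $[0,2]$. Almost surely it is continuous outside a discrete set. The Poincaré and trace inequalities for functions of bounded variation give
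$$
\mathbb E\int_0^1|N_k(\omega_{x+1})-N_k(\omega_x)|\,dx\le C\varepsilon k.
$$
Each pair $(\omega_x,\omega_{x+1})$ has the law of $(\omega,\omega')$, which proves (15).

Now let $2k\le q$, and define $p_\omega(Z)=p(U\operatorname{diag}(Z,I,e^\tau)V)$ for $Z\in\mathbb C^{2k\times2k}$. The symmetric convex function $M_{p_\omega}$ has a subgradient $\beta\mathbf 1$ at $0$. For $r\in\{k,2k\}$, let $\mathbf 1_r$ be the indicator vector of the first $r$ coordinates. With $j=2k$,
$$
\mathbb E(N_r(\omega')\mid\omega)=\big(M_{p_\omega}(b\mathbf 1_r)-M_{p_\omega}(-b\mathbf 1_r)\big)/(2b).
$$
By convexity, this differs from $\beta r$ by at most
$$
\big(M_{p_\omega}(b\mathbf 1_r)+M_{p_\omega}(-b\mathbf 1_r)-2M_{p_\omega}(0)\big)/(2b),
$$
whose expectation is $O(\varepsilon k)$ by (13). Together with (15) this gives
$$
\mathbb E\Big|\frac{N_k}k-\frac{N_{2k}}{2k}\Big|\le C\varepsilon .
$$
Finally, (15) with $j=n$ and (13) give $\mathbb E|N_q/q-\alpha|\le C\varepsilon$. Sum over $k=1,2,4,\dots,q/2$ and use (14). $\square$

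## 3 Proofs of the Main Results

**Proof of Theorem 1.** Suppose the theorem is false. Then there are homogeneous programs, for an infinite sequence of values of $n$, with $\mathbb E\ln\Lambda_\Gamma(A)=o(n)$.

Take $f_1,\dots,f_s$ from Lemma 1, and let $\ell$ be as in §2.3. By (1), $L:=1+\mathbb E\ell(A)=o(n)$. Since $\ell$ is invariant under scaling, Lemma 2 gives $M_\ell\le L$ on $\mathcal C$. The probabilities $\pi_j=|f_j(U_0)|/\sum_i|f_i(U_0)|$ satisfy $\pi_j\le|f_j(U_0)|$, by Lemma 1. Let $f$, $w$ and $\iota$ be as in Proposition 2(b).

Since $\mathbb E\ln|\det(I+\Xi)|=0$, for $t\in\mathbb R^m$ we have
$$
\Psi(t):=\mathbb E\,M_{w\circ\iota}(t)=\mathbb E\,M_{f\circ\iota}(t)-\sum t_i .
$$
This function is convex and symmetric, and $\|\nabla\Psi\|_1\le2n$ wherever the gradient exists. Proposition 2(b) gives $\Psi(0)\ge-CL$. Multiplication by $I+\Xi$ moves each logarithmic singular value by at most $2/n$, so (4) gives
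$$
\Psi(t)\le\sup_{\|\delta\|_\infty\le2/n}M_\ell((t,0)+\delta).\tag{16}
$$
In particular $\Psi(\frac15\mathbf 1)\le L$. By convexity, $\Psi(s\mathbf 1)\ge-CL$ for $-1\le s\le0$.

Let $t$ belong to the set $\mathcal T$ of Lemma 3. Then $\Psi(t)\ge\Psi(\bar t\,\mathbf 1)\ge-CL$. On the other hand, (16) and Lemma 3 give $\Psi(t+\delta)\le o(n)$ whenever $\|\delta\|_\infty\le\frac1{800}$. By convexity, $\|\nabla\Psi(t)\|_1=o(n)$, uniformly on $\mathcal T$. For $Z\in\mathbb C^{m\times m}$ standard Gaussian we conclude that
$$
\mathbb E\,\|\nabla\Psi(t(Z/\sqrt m))\|_1^2=o(n^2).\tag{17}
$$

Consider the random polynomial $F(Z)=f(\iota(Z/\sqrt m))$, which is almost surely nonzero. When (7) is averaged over $F$, the derivative $\partial_iM_F$ becomes $1+\partial_i\Psi(t(Z/\sqrt m))$. The variable $\sum(\sigma_i^2-m)=\|Z\|_F^2-m^2$ has mean $0$ and variance $m^2$, and $\mathbb E\max_i|\sigma_i^2-m|^2=O(m^2)$. Cauchy–Schwarz and (17) therefore give
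$$
\mathbb E\kappa(F)=m+o(n),\qquad\mathbb EQ(F)=o(n^2),\qquad\mathbb EQ_0(F)=o(n^2).
$$

By Lemma 1, $F=pp'$ with $\deg p\le k$ and $\deg p'\le n-k$, for a random $k\in[n/8,n/3]$. Additivity and nonnegativity give
$$
\kappa(p)\ge\kappa(F)-n+k,\qquad Q(p)\le Q(F),\qquad Q_0(p)\le Q_0(F).
$$
Apply Proposition 3 to $p$, use $2k^2\le\frac23nk$, and take expectations. We get
$$
0.99\,n\,(\mathbb Ek-0.01\,n)\le\tfrac23\,n\,\mathbb Ek+o(n^2).
$$
Hence $\mathbb Ek\le0.031\,n+o(n)$, which contradicts $k\ge n/8$. $\square$

**Proof of Theorem 2.** Let $L$ be the left-hand side of the asserted inequality plus $\ln9$. Choose $\rho>0$ so that $n\ln\rho$ is the midpoint of $\mathbb E\ln|\det\sigma A|$ and $\mathbb E\ln|\det2\sigma A|$. Substitute $\rho A$ for $A$ in all the polynomials $g_v,h_v$ and in $\Lambda_\Gamma^*$, and divide the $h_v$ by $\rho^n$.

Lemma 2, applied at the two scales, gives $M_{\ln(1+8\Lambda_\Gamma^*)}(t)\le L$ whenever $\max t_i-\min t_i\le\frac12$ and $\bar t=\pm\frac12\ln2$. By convexity in the direction $\mathbf 1$, this bound holds on $\mathcal C$.

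In place of the degree we use, for $p\ne0$,
$$
\alpha(p):=\tfrac2n\big(M_p(\tfrac14\mathbf 1)-M_p(-\tfrac14\mathbf 1)\big)\ge0 .
$$
This is additive over products. It equals $0$ for constants, $1/n$ for entries of $A$, and $1$ for the determinant. Put $\varphi_v=1$ if $g_v\neq0$ and $\alpha(g_v)>0.6$, and $\varphi_v=0$ otherwise.

As in Lemma 1, choose the errors so that the value of each node $v$ is multiplied by $x^{\varphi_v}$, and differentiate at $x=1$. This gives $\det=\sum_vT_v$, with the following terms $T_v$.

* For a product $v=v_1v_2$, we have $T_v=(\varphi_v-\varphi_{v_1}-\varphi_{v_2})g_vh_v$. If $T_v\ne0$, the coefficient is $\pm1$, and either $\alpha(g_vh_v)>1.2$ or some $\alpha(g_{v_i})$ lies in $(0.3,0.6]$. In this case record the pair $(2T_v,2T_v)$.

* For a sum $v=v_1\pm v_2$, the three polynomials $g_vh_v$, $-g_{v_1}h_v$ and $\mp g_{v_2}h_v$ add up to zero. The term $T_v$ is their sum weighted by the labels $\varphi_v,\varphi_{v_1},\varphi_{v_2}$. If $T_v\neq0$, then up to sign it is the polynomial whose label differs from the other two. In this case record the pair $(2T_v,2T')$ for each nonzero $T'$ among those two. At every point, one of the two has modulus at least $|T_v|/2$.

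The recorded pairs $(f_j,f_j')$ satisfy
$$
\sum\min(|f_j|,|f'_j|)\ge|\det|,\qquad\sum(|f_j|+|f_j'|)\le8\Lambda^*_\Gamma|\det| .
$$
They also have the following property.

$(*)$ *If $\alpha(f_j)$ and $\alpha(f_j')$ lie in $[0.95,1.05]$, then $f_j$ has a factor $g$ with $0.3\le\alpha(g)\le0.7$.*

For products this is clear. For sums, remove the common factor $h_v$. The values of $\alpha$ on the two remaining factors differ by at most $0.1$ and lie on opposite sides of $0.6$.

Draw $J$ with probabilities proportional to $\min(|f_j(U_0)|,|f_j'(U_0)|)$. Then §2.3 applies to both families $(f_j)$ and $(f_j')$, and yields functions $w$ and $w'$.

The geometric mean is superadditive, so $\mathbb E\,e^{M_w(t)}\le e^L$ for $t\in\mathcal C$. The maximum of $M_w$ on $\mathcal C$ is attained at a vertex, and up to permutation there are $n+1$ vertices. Hence $\mathbb E(\max_{\mathcal C}M_w)^+\le L+\ln(n+2)$. The same holds for $w'$.

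Put $\eta=CL\ln n$. The law of $U(I+\Xi)$ is invariant under left and right unitary multiplication. By Proposition 2(a) and Markov's inequality, there is thus an outcome $(U_0,J)$ with the following property. Each of $M_w$ and $M_{w'}$ is at most $\eta$ on $\mathcal C$, and is at least $-\eta$ at some point of $[-\frac2n,\frac2n]^n$. By convexity, both functions are $O(\eta)$ in absolute value on $\mathcal C$.

It follows that $\alpha(f_J)$ and $\alpha(f'_J)$ are $1+O(\eta/n)$. We may assume that $\eta/n$ is small, since otherwise the theorem holds. Then $(*)$ gives $f_J=gh$ with $\operatorname{dist}(\alpha(g),\mathbb Z)\ge0.3$.

Both $M_g$ and $M_h$ are convex, and their sum is within $O(\eta)$ of an affine function on $\mathcal C$. Therefore
$$
0\le M_g(t)+M_g(-t)-2M_g(0)\le C\eta\qquad(t\in\mathcal C).
$$
If $\beta\mathbf 1$ is a subgradient of $M_g$ at $0$, this implies $0\le M_g(t)-M_g(0)-\beta\sum t_i\le C\eta$ on $\mathcal C$. In particular $\beta=\alpha(g)+O(\eta/n)$. Proposition 4 now gives
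$$
0.3\le C\,\frac\eta n\ln n\le C\,\frac{L\ln^2n}n .\qquad\square
$$

**Proof of Proposition 1.** Leverrier's method computes the powers $A^j=A\cdot A^{j-1}$, their traces $p_j$, and then the coefficients $c_k=-\frac1k\sum_{j<k}c_jp_{k-j}$, where $c_0=1$.

Let $\|A\|=1$. All the values in the matrix products are at most $1$ in modulus, and $|p_j|\le n$. The recursion for the $c_k$ is majorized by the one for the coefficients of $(1-x)^{-n}$, which are at most $4^n$ up to order $n$. All values and derivatives in this stage are thus at most $C^n$. The derivative of $p_l$ with respect to an entry of $A^j$ is an entry of $A^{l-j}$.

By homogeneity, $\sum|g_vh_v|\le C^n\|A\|^n$ for all $A$. The first claim follows from (2) and $\mathbb E\ln\|A\|\le\frac12\ln n+O(1)$.

At stage $j$, expansion by minors computes all $j\times j$ minors of the first $j$ rows from those of stage $j-1$. This takes at most $2j\binom nj$ operations. For each of them, $h_v$ is the complementary minor, up to sign. So $g_vh_v$ is a signed sum of at most $j!(n-j)!$ orthonormal monomials, and
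$$
\mathbb E\sum_v|g_vh_v|\le\sum_j2j\binom nj\sqrt{j!(n-j)!}\le2n^2\,2^{n/2}\sqrt{n!}.
$$
Jensen's inequality and (2) give the second claim. $\square$

## 4 Additional remarks

### 4.1 Robustness of Theorem 1

The loss does not require adversarial errors. Let $\Gamma$ have $s$ operations, and let the $\delta_v$ be independent and uniform on the circle $|\delta|=u$. Distinct monomials in $\delta$ are orthogonal. The root mean square of the relative error is therefore at least $u\Lambda_\Gamma(A)/\sqrt s$. For programs of length $e^{o(n)}$, the expected loss in this sense is still $\Omega(n)$.

Nor is the loss caused by rare matrices. Let $\Gamma$ be homogeneous and let $\psi=\ln\sum|g_vh_v|$. For independent Gaussian matrices $A$ and $B$, the Riesz representation on the projective line gives
$$
\psi(\zeta_1A+\zeta_2B)=\text{const}+n\int\ln|\langle\zeta,\zeta'\rangle|\,d\varrho(\zeta'),
$$
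where $\varrho$ is a probability measure on the unit sphere of $\mathbb C^2$. The law of $(A,B)$ is invariant under $U(2)$, so $\mathbb E|\psi(A)-\psi(B)|^2=O(n^2)$. The same holds for $\ln|\det|$. Thus $\ln\Lambda_\Gamma(A)$ has variance $O(n^2)$. By Theorem 1 and the Paley–Zygmund inequality, $\Lambda_\Gamma(A)\ge e^{cn/2}$ with probability bounded below by a positive absolute constant.

### 4.2 Divisions, and what remains open

Neither theorem extends to programs with divisions. Gaussian elimination without pivoting computes the triangular factors $L,U$ of $A$ with a backward error bounded entrywise by $O(nu)|L||U|$, to first order [9, Ch. 9]. The amplification factor for the determinant is then at most $n^{O(1)}\|A^{-1}\|\|L\|\|U\|$.

The entries of $L$ and $U$ are quotients of Gaussian minors of equal or consecutive orders. By Cauchy–Schwarz and the QR decomposition, their moments of order $\frac12$ are $n^{O(1)}$. Also $\mathbb E\ln\|A^{-1}\|=O(\ln n)$ (see [8], [2]). The expected loss is therefore $O(\ln n)$.

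Our proof gives no value for the constant $c$ in Theorem 1, and by Proposition 1 the best asymptotic value is at most $\frac12\ln2$. We have not shown that the loss is linear with probability tending to $1$. We also do not know whether Theorem 1 holds as stated for all division-free programs, that is, whether Theorem 2 is true at a single scale, for $\Lambda_\Gamma$, and without the logarithms.
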